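\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\def\dist{{\rm dist}}
\def\val{{\rm val}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Distributed approachability in finite games:\\ an additive price for the network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ players plays its own vector-payoff game against an adaptive adversary and averages payoffs over time and over a network with doubly stochastic weights. For finite games, we show that the players approach every closed convex set that a central planner can approach, with error at most $L/\sqrt t+C\tau/t$. Here $L$ bounds the payoffs, $\tau$ is the mixing time, and $C$ depends only on the games (our bound on it is exponential in the number of actions). No player needs to be able to approach the set alone. With relayed messages and periodic connectivity, an additive bound holds for nonconvex sets too. For convex sets and compact action spaces, we show that the averaging dynamics reproduces any concave cumulative-error guarantee of any periodically synchronized protocol, up to a change of time scale and explicit additive terms. Two-player examples show that both terms of the bound are needed, and that in infinite games the network can cost $(\tau/t)^\beta$ for every $\beta\in(1/2,1)$.
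\end{abstract}

\section{Introduction}

We study a network of players, each of whom repeatedly plays a local game with vector payoffs. The players combine their payoffs through the doubly averaging dynamics of Bauso and Notarstefano \cite{BN}, and they want the resulting averages to agree and to approach a set $X$. We ask which sets can be approached, and how much is lost relative to a planner who observes and controls every node.

\noindent{\bf Motivations.} In \cite{BN} the payoffs are allocations and $X$ is the core of a coalitional game. Convergence is proved there when every player satisfies Blackwell's condition for $X$. Each player could then approach $X$ alone, and the network serves only to produce agreement. A coalition is most useful in the opposite situation, where a disturbance at one node must be offset at another node that hears of it late. One might expect the delay to multiply the error, as it does in decentralized online learning. We show that for any fixed finite games it does not.

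\noindent{\bf Highlights of contributions.} Let the weights be doubly stochastic and independent of play, with mixing time $\tau$.
\begin{enumerate}
\item[(i)] In finite games, the network approaches a closed convex set exactly when the planner does. The error is at most $L/\sqrt t+C\tau/t$ (Theorem~\ref{thm1}). The leading term, including its constant, does not depend on the network, the number of players, the dimension or the number of actions. The constant $C$ depends on the games. The strategy is Blackwell's rule, aimed at a moving target that differs from player to player.
\item[(ii)] Under periodic connectivity, and with relayed messages, the equivalence and the leading term extend to all closed sets in finite games (Theorem~\ref{thm2}).
\item[(iii)] For convex sets and compact action spaces, moving targets can imitate arbitrary protocols. Suppose some protocol has error $R(k)/k$ after $k$ global synchronizations, with $R$ concave and nondecreasing. Then moving targets attain that error at time $t=n^2\tau k$, up to $L/\sqrt t+3L/k$ (Theorem~\ref{thm3}).
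\item[(iv)] For two players with a periodic link, both terms in (i) are necessary, and $C$ cannot be bounded in terms of $L$ alone. In infinite games the additive bound can fail, and every exponent in $(1/2,1)$ occurs (Theorem~\ref{thm4}).
\end{enumerate}

\noindent{\bf Related literature.} Blackwell \cite{B56} characterized the convex sets that one player can approach. Closed sets were treated by Hou \cite{Hou} and Spinat \cite{Spinat}; see the survey \cite{Perchet}. Allocation processes converging to the core appear in \cite{Lehrer,NB}. The closest work is \cite{BN}, whose model we use. Lagziel and Lehrer \cite{LL} study a single player who learns its payoffs with delay. In our model each player sees its own payoff at once, and only news of the others is late.

The analysis of distributed dual averaging \cite{DAW} gives errors of order $\sqrt{\tau/t}$. In decentralized online convex optimization, where each learner is judged on the global loss, a multiplicative network factor is unavoidable in the worst case \cite{Wan}. Network-independent leading terms are known for minimizing a \emph{fixed} objective, both nonsmooth \cite{Scaman,Olshevsky} and stochastic \cite{Pu}. We obtain one for approachability against adaptive adversaries.

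Several tools are borrowed. Our moving targets are network analogues of the stable bridges of Krasovskii and Subbotin \cite{KS}. Theorem~\ref{thm2} uses their idea of following a guide, together with the viability view of B-sets \cite{AQS}. Lemma~\ref{lem3} combines Zaj\'i\v{c}ek's description of the kinks of a convex function \cite{Z} with the mixing lemma of Vesel\'y and Zaj\'i\v{c}ek \cite{VZ}. We prove the versions that we need.

Section~\ref{model} sets up the problem, Section~\ref{results} states the results, Section~\ref{example} works through an example, and Section~\ref{conc} concludes. Proofs are in the Appendix.

\noindent{\bf Notation.} A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, $e_i$ is a coordinate vector and $\one$ is the all-ones vector. The projection onto a closed convex set $Y$ is $P_Y[\cdot]$. The support function of a set is $h_Y(\lambda)=\sup_{y\in Y}\lambda'y$, and $0\cdot\infty=0$. A function is \emph{sublinear} if it is finite, convex and positively homogeneous. These are exactly the support functions of nonempty compact convex sets. We write $\Delta(S)$ for the probability measures on $S$.

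\section{The distributed allocation process}\label{model}

There are $n\ge2$ players. Player $i$ has a compact metric action space $S_i$, and its adversary has a compact metric action space $U_i$. The payoff $\phi_i:S_i\times U_i\to\real^d$ is continuous, with $\|\phi_i\|\le L$, and is extended bilinearly to mixed actions. The games are \emph{finite} if all action spaces are finite.

In round $t+1$, for $t\ge0$, the players first exchange messages along a directed graph $\mathcal G(t)$. Players and adversaries then act simultaneously, and player $i$ observes its payoff $x_i(t+1)$. Starting from $\hat x_i(0)=0$, it updates
\begin{equation}\label{dyn}
\hat x_i(t+1)=\frac{t}{t+1}w_i(t)+\frac1{t+1}x_i(t+1),\qquad
w_i(t)=\sum_{j=1}^n a^i_j(t)\hat x_j(t).
\end{equation}
The weight matrix $A(t)=[a^i_j(t)]$ has $a^i_j(t)>0$, for $j\ne i$, exactly when $(j,i)$ is a link of $\mathcal G(t)$. The sequence $A(\cdot)$ does not depend on play.

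A \emph{protocol} specifies each player's messages and actions from the information it has received. The players know the $n$ games. The adversaries may collude and may use the entire past. A \emph{planner} sees the entire past and chooses the actions of all the players. Its state is
\[
\bar x(t)=\frac1{nt}\sum_{s=1}^t\sum_{i=1}^n x_i(s).
\]

\noindent{\bf Problem.} Let $X\subseteq\real^d$ be nonempty and closed. The network \emph{approaches} $X$ if some protocol ensures, for each $\epsilon>0$ and uniformly over the adversaries' strategies,
\[
\lim_{t\to\infty}\Pr\Big(\sup_{s\ge t}\max_i\dist(\hat x_i(s),X)\ge\epsilon\Big)=0 .
\]
The definition for the planner uses $\bar x(s)$ instead. We want to identify the approachable sets and to bound the error
\[
\mathrm{err}(t)=\sup_{\text{adversaries}}\ \max_i\ \big(\E\,\dist(\hat x_i(t),X)^2\big)^{1/2}.
\]

\subsection{Motivations}
Take $d=n$ and let $X$ be the core of a game with transferable utility. Then $x_i(t)$ describes how the revenue produced at site $i$ is divided among the players. Control over revenue may be very uneven across sites. We measure the control available at site $i$ in direction $\lambda$ by
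\[
v_i(\lambda)=\min_{p\in\Delta(S_i)}\max_{q\in\Delta(U_i)}\lambda'\phi_i(p,q),
\qquad\text{and put}\qquad \bar v=\frac1n\sum_{i=1}^n v_i .
\]
The planner's game has value $\bar v(\lambda)$ in direction $\lambda$, since either side can use a product of optimal strategies. For convex $X$, Blackwell's condition for the planner is therefore
\begin{equation}\label{cond}
\bar v(\lambda)\le h_X(\lambda)\qquad\text{for all }\lambda\in\real^d .
\end{equation}
The assumption in \cite{BN} requires $v_i\le h_X$ for every $i$.

\subsection{Main assumptions}
The first assumption is in force throughout.

\begin{assumption}\label{as1}
All the matrices $A(t)$ are doubly stochastic.
\end{assumption}

Let $W(t,s)=A(t-1)\cdots A(s)$, with $W(t,t)=I$. Define the \emph{mixing time} by
\[
\tau(t)=\max_{i,\ r\le t}\ \sum_{s=1}^{r}\sum_{j=1}^n\Big|[W(r,s)]_{ij}-\frac1n\Big|,
\qquad \tau=\sup_t\tau(t).
\]
The second assumption is used only for nonconvex sets.

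\begin{assumption}\label{as2}
The diagonal weights are positive, and all positive weights are at least some $\alpha>0$. For some integer $Q$, the union of $\mathcal G(kQ),\dots,\mathcal G((k+1)Q-1)$ is strongly connected for all $k\ge0$.
\end{assumption}

Under both assumptions, $W(t,s)$ tends to $\one\one'/n$ geometrically in $t-s$ \cite{NO}, so $\tau<\infty$.

\section{Main results}\label{results}

\subsection{Approachability and consensus}
Consensus holds whatever the players do. The first lemma records this. It also introduces vectors $\mu_i(t)\in\real^n$ that measure how far each site is over- or under-represented in $\hat x_i(t)$:
\begin{equation}\label{mu}
\mu_i(0)=0,\qquad \mu_i(t+1)=\sum_j a^i_j(t)\mu_j(t)+e_i-\frac1n\one .
\end{equation}

\begin{lemma}\label{lem1}
For $t\ge1$, the mean of the $\hat x_i(t)$ is $\bar x(t)$. Moreover $\|\hat x_i(t)-\bar x(t)\|\le L\tau(t)/t$ and $\|\mu_i(t)\|_1\le\tau(t)$.
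\end{lemma}

A \emph{system of moving targets} is a family of deterministic nonempty closed convex sets $Y_i(t)$, with $0\in Y_i(0)$, whose support functions $H_i^t$ satisfy
\begin{equation}\label{move}
H_i^{t+1}\ \ge\ \sum_j a^i_j(t)H_j^t+v_i .
\end{equation}
The associated \emph{moving-target rule} is as follows. In round $t+1$, player $i$ computes
\begin{equation}\label{rule}
\lambda=t\,w_i(t)-P_{Y_i(t+1)}[\,t\,w_i(t)\,]
\end{equation}
and draws its action from a (measurably selected) mixed action attaining $v_i(\lambda)$. The next lemma shows that the players track any such system with an error that does not involve the network.

\begin{lemma}\label{lem2}
Let $r_i(t)=\dist(t\hat x_i(t),Y_i(t))$. Under the moving-target rule, against any adversaries and for $t\ge1$,
\[
\E\,r_i(t)^2\le L^2t,\qquad
\Pr\Big(\sup_{s\ge t}\max_i\frac{r_i(s)}{s}\ge\epsilon\Big)\le\frac{2nL^2}{\epsilon^2t}.
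\]
\end{lemma}

It remains to find targets close to $tX$. Under \eqref{cond}, the functions $t\,h_X+\sum_l[\mu_i(t)]_l\,v_l$ satisfy \eqref{move}, but they need not be convex. In finite games this can be repaired.

\begin{lemma}\label{lem3}
Suppose every action space has at most $m$ elements. Then there is a sublinear function $c$ such that $c+v_i$ and $c-v_i$ are sublinear for all $i$, and
\[
0\le c(\lambda)\le\kappa\|\lambda\|\qquad\text{for some }\kappa\le 8\,n\,m^{7/2}16^mL .
\]
\end{lemma}

Set $\nu_i(0)=0$ and $\nu_i(t+1)=\max\{\sum_ja^i_j(t)\nu_j(t),\,\|\mu_i(t+1)\|_1\}$, and define
\begin{equation}\label{targets}
H_i^t=t\,h_X+\nu_i(t)\,c+\sum_{l=1}^n[\mu_i(t)]_l\,v_l .
\end{equation}
To use these targets, player $i$ sends only $(\hat x_i,\mu_i,\nu_i)$ to its neighbors. It needs no knowledge of the horizon or of the mixing time.

\begin{theorem}[Convex sets]\label{thm1}
Let the games be finite and let $X$ be closed and convex. If \eqref{cond} holds, then \eqref{targets} defines a system of moving targets, and its rule satisfies
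\begin{equation}\label{main}
\mathrm{err}(t)\le\frac{L}{\sqrt t}+(\kappa+L)\frac{\tau(t)}{t}\qquad\text{for all }t\ge1 .
\end{equation}
If in addition $\tau(t)=o(t)$, the network approaches $X$. If \eqref{cond} fails, neither the network nor the planner approaches $X$.
\end{theorem}

For example, suppose the players average fully at times $0,1,4,9,\dots$ and are otherwise silent. Then $\tau(t)=O(\sqrt t)$, so $O(\sqrt t)$ exchanges give error $O(1/\sqrt t)$. In decentralized online convex optimization that rate requires $\Omega(t)$ exchanges \cite{Wan}.

\subsection{Nonconvex sets}
A nonempty closed set $Y$ is a \emph{B-set} if every $z\in\real^d$ has a nearest point $y\in Y$ with $\bar v(z-y)\le(z-y)'y$. In finite games the planner approaches a closed set if and only if that set contains a B-set \cite{Spinat}, \cite[Theorem 1.2]{Perchet}.

Players whose estimates nearly agree may have distant projections on a nonconvex set. We therefore let them relay one vector per player in each block of rounds, and use these vectors to follow a common guide.

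\begin{theorem}[Closed sets]\label{thm2}
Let the games be finite, let Assumption~\ref{as2} hold, and let $X$ be closed. The network approaches $X$ if and only if $X$ contains a B-set. In that case some protocol satisfies, with $D=(n-1)Q$,
\[
\mathrm{err}(t)\le\frac L{\sqrt t}+\frac{(4\kappa+2L)D+L\tau}{t}\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\subsection{Moving targets imitate arbitrary protocols}
We now allow compact action spaces, and ask how much could be gained from richer protocols. Divide the rounds into blocks of length $D\ge1$. A protocol is \emph{$D$-synchronized} if each action of player $i$ depends only on shared randomness, on the history of all games in earlier blocks, and on the history of game $i$ in the current block. Memory and computation are unrestricted.

Every such protocol yields a chain of convex sets along which the games are played one at a time.

\begin{lemma}\label{lem4}
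For any $D$-synchronized protocol there are sublinear functions $F_0=0,F_1,F_2,\dots$ with
\begin{align}
&v_i\le F_r-F_{r-1}\le L\|\cdot\| &&\text{for } r\ge1,\ r\equiv i \pmod n,\label{chain1}\\
&F_{kn}(\lambda)=kn\,\sup_\omega\ \lambda'\,\E_\omega\bar x(kD) &&\text{for }k\ge1.\label{chain2}
\end{align}
Here $\omega$ ranges over the deterministic sequences of adversary actions.
\end{lemma}

The next theorem turns this chain into moving targets on any network.

\begin{theorem}[Imitation]\label{thm3}
Let $X$ be closed and convex, with $\dist(0,X)\le L$. Let $R:[0,\infty)\to[0,\infty)$ be concave and nondecreasing. Suppose that, for some $D$, a $D$-synchronized protocol ensures
\[
\E_\omega\,\dist(\bar x(kD),X)\le R(k)/k\qquad\text{for all integers $k\ge1$ and all }\omega .
\]
Then every network with $\tau<\infty$ admits a system of moving targets whose rule satisfies, with $T=n^2\tau$,
\[
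\mathrm{err}(t)\le\frac L{\sqrt t}+\frac Tt\Big(R\Big(\frac tT\Big)+3L\Big)\qquad\text{for all }t\ge1 .
\]
\end{theorem}

Suppose the network has links only at multiples of $D$. Then every protocol on it is $D$-synchronized, and $T\ge D$. Moving targets therefore match any guarantee of the above form, on each instance, up to the factor $n^2\tau/D$ and the terms $L/\sqrt t+3LT/t$. None of these losses depends on the games except through $L$.

The theorem also gives a bound for all games. Under \eqref{cond}, Lemma~\ref{lem2} applied to the planner alone, with targets $tX$, gives a $1$-synchronized protocol with $R(k)=L\sqrt k$. Hence error $O(nL\sqrt{\tau/t})$ is attainable for $t\ge T$.

\subsection{Lower bounds}
Let $n=2$ and $X=\{0\}\subset\real^2$. Let $A(t)=\one\one'/2$ when $D$ divides $t$, and $A(t)=I$ otherwise, so that $\tau=D$. Write $\mathcal E(D,t)$ for the infimum of $\mathrm{err}(t)$ over all protocols on this network.

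\begin{theorem}[Sharpness]\label{thm4}
In the following statements $t$ is a positive multiple of $D$, and all the games satisfy \eqref{cond}.
\begin{enumerate}
\item[(i)] There is a pair of finite games such that $\mathcal E(D,t)\ge\frac12\max\{1/\sqrt{3t},\,D/t\}$ for all $D,t$.
\item[(ii)] For all $D,t$ there is a pair of finite games with $L=1$ and $\mathcal E(D,t)\ge\frac1{126}\sqrt{D/t}$.
\item[(iii)] For each $\beta\in(1/2,1)$ there are a pair of games with compact action spaces and a constant $C_\beta$ such that, for all $D,t$,
\[
\frac1{196}\Big(\frac Dt\Big)^\beta\le\mathcal E(D,t)\le\frac L{\sqrt t}+C_\beta\Big(\frac Dt\Big)^\beta .
\]
\end{enumerate}
\end{theorem}

Taking $t=D^2$ in (iii) shows that no bound $C_1/\sqrt t+C_2\tau/t$ holds for those games. Finiteness thus cannot be dropped from Theorem~\ref{thm1}.

\section{An example}\label{example}
Two players have coalition values $\eta_{\{1\}}=\eta_{\{2\}}=1/2$ and $\eta_{\{1,2\}}=1$, so the core is the equal split. Each site produces one indivisible unit per round. At site~1 the adversary decides who receives it, and at site~2 player~2 decides. We represent an allocation by the difference between the two shares. Then $X=\{0\}$, $v_1(\lambda)=|\lambda|$ and $v_2(\lambda)=-|\lambda|$. Player~1 cannot approach the core alone, but \eqref{cond} holds, and we may take $c(\lambda)=|\lambda|$.

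Use the periodic link of Theorem~\ref{thm4}. At time $kD+r$, with $k\ge1$ and $1\le r\le D$, the targets \eqref{targets} are
\[
Y_1=[-(D+r),\,D+r],\qquad Y_2=[-(D-r),\,D-r].
\]
The first interval grows as fast as the adversary can create imbalance. The second shrinks as fast as player~2 can remove it. Each exchange averages them back to $[-D,D]$. The error is at most $1/\sqrt t+2D/t$.

\section{Conclusions}\label{conc}
In finite games, and under standard connectivity assumptions, a network approaches the same closed sets as a planner, and communication enters the error bound only through a term of order $1/t$. For convex sets the doubly averaging dynamics suffices, once each player aims at its own moving target. Our bound on $\kappa$ is exponential in the number of actions, so the additive term may dominate for a long time in large games. We have not addressed the cost of computing the targets, and we do not know whether the factor $n^2$ in Theorem~\ref{thm3} can be reduced.

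\section*{Appendix}
We write $\E_t$ for expectation conditional on the history through round $t$.

\subsection*{Proof of Lemma \ref{lem1}}
Unrolling \eqref{dyn} and \eqref{mu} gives
\[
t\hat x_i(t)=\sum_{s=1}^t\sum_j[W(t,s)]_{ij}\,x_j(s),\qquad
[\mu_i(t)]_j=\sum_{s=1}^t\Big([W(t,s)]_{ij}-\frac1n\Big).
\]
The claims follow from the double stochasticity of $W(t,s)$ and the definition of $\tau(t)$.

\subsection*{Proof of Lemma \ref{lem2}}
Fix $i$ and $t$. Write $a_j=a^i_j(t)$ and $z=t\,w_i(t)$, and let $\lambda$ be as in \eqref{rule}. The point $z-\lambda$ lies in $Y_i(t+1)$, and $(t+1)\hat x_i(t+1)=z+x_i(t+1)$. By the choice of mixed action,
\begin{equation}\label{step}
\E_t\,r_i(t+1)^2\le\E_t\|\lambda+x_i(t+1)\|^2\le\|\lambda\|^2+2v_i(\lambda)+L^2 .
\end{equation}
Since $z-\lambda$ is the projection of $z$, we have $H_i^{t+1}(\lambda)=\lambda'z-\|\lambda\|^2<\infty$. Put $\rho=\sum_ja_jr_j(t)$. Then \eqref{move} gives
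\[
v_i(\lambda)\le-\|\lambda\|^2+\sum_ja_j\big(t\,\lambda'\hat x_j(t)-H_j^t(\lambda)\big)\le-\|\lambda\|^2+\|\lambda\|\rho .
\]
Substituting in \eqref{step},
\[
\E_t\,r_i(t+1)^2\le2\|\lambda\|\rho-\|\lambda\|^2+L^2\le\rho^2+L^2\le\sum_ja_jr_j(t)^2+L^2 .
\]
As $r_j(0)=0$, induction proves the first claim.

Summing over $i$ shows that $V(t)=\sum_ir_i(t)^2$ satisfies $\E_tV(t+1)\le V(t)+nL^2$. Hence $V(t)/t^2+nL^2/t$ is a nonnegative supermartingale with mean at most $2nL^2/t$. The maximal inequality gives the second claim.

\subsection*{Proof of Lemma \ref{lem3}}
By duplicating actions we may assume that all games are $m\times m$. For a real $m\times m$ matrix $\Phi$, let $\val(\Phi)=\min_p\max_qp'\Phi q$. This is a continuous function of $\Phi$. Let $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ be the spectral and nuclear norms, which are dual under the trace inner product.

\emph{Step 1: a finite list of formulas for the value.} For nonempty sets $I,J$ of rows and columns and an integer $\theta$, define
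\[
g^\theta_{IJ}(\Phi)=\max\{\langle Z,\Phi_{IJ}\rangle:\ \|Z\|_{\rm op}\le1,\ \one'Z\one=\theta\}
\]
whenever the feasible set is nonempty. This forces $|\theta|\le m$. Each such function is sublinear, and $|g^\theta_{IJ}(\Phi)|\le\|\Phi_{IJ}\|_*\le m^{3/2}\max_{j,k}|\Phi_{jk}|$.

Given $\Phi$, let $v=\val(\Phi)$. Take optimal strategies $p,q$ and restrict them to their supports $I,J$. By complementary slackness, $M=\Phi_{IJ}-v\one\one'$ satisfies $p'M=0$ and $Mq=0$. Let $M=U\Sigma V'$ be a reduced singular value decomposition, with $UV'=0$ if $M=0$. Then $U'p=0$, $V'q=0$ and $\|p\|\|q\|\le1$. So for $|s|\le1$ the matrix $Z_s=UV'+s\,pq'$ satisfies
\[
\|Z_s\|_{\rm op}\le1,\qquad\langle Z_s,M\rangle=\|M\|_*,\qquad\one'Z_s\one=\theta_0+s,
\]
where $\theta_0=\one'UV'\one$. Every $Z$ feasible for $g_{IJ}^\theta$ has $\langle Z,\Phi_{IJ}\rangle\le\|M\|_*+\theta v$. Thus $g^\theta_{IJ}(\Phi)=\|M\|_*+\theta v$ whenever $|\theta-\theta_0|\le1$. Taking $\theta=\lfloor\theta_0\rfloor$ gives
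\[
\val(\Phi)=g_{IJ}^{\theta+1}(\Phi)-g_{IJ}^{\theta}(\Phi).
\]
Enumerate the triples $a=(I,J,\theta)$ for which $g_a^+=g_{IJ}^{\theta+1}$ and $g_a^-=g_{IJ}^\theta$ are both defined. There are fewer than $2m4^m$ of them. At every $\Phi$, the value equals one of the functions $f_a=g_a^+-g_a^-$.

\emph{Step 2: gluing the formulas.} Define the sublinear functions
\[
c_{ab}=\max\{g_a^++g_b^-,\ g_b^++g_a^-\},\qquad c_0=\sum_{a\le b}c_{ab}.
\]
Then $|c_0(\Phi)|\le4m^{7/2}16^m\max_{j,k}|\Phi_{jk}|$. We claim that $c_0+\val$ is convex.

Suppose it is not convex on some line, parametrized by $s$. Then, for some $\epsilon>0$ and affine $l$, the function $c_0+\val+\epsilon s^2-l$ has a local maximum at a point $s_0$. Choose $a,b$ such that $\val=f_a$ along a sequence increasing to $s_0$, and $\val=f_b$ along a sequence decreasing to $s_0$. By continuity, $f_a=f_b=\val$ at $s_0$. Let $f$ equal $f_a$ to the left of $s_0$ and $f_b$ to the right.

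We show that $c_0+f$ is convex. If $a=b$, this follows from $c_{aa}+f=2g_a^+$. Otherwise put $\varphi=g_a^++g_b^-$ and $\chi=g_b^++g_a^-$, which agree at $s_0$. The function $c_{ab}+g_a^-+g_b^-+f$ equals $\max\{\varphi,\chi\}+\varphi$ on the left and $\max\{\varphi,\chi\}+\chi$ on the right. At $s_0$, its left derivative is at most that of $\varphi+\chi$, and its right derivative is at least that of $\varphi+\chi$. It is therefore convex. The remainder $c_0-c_{ab}-g_a^--g_b^-$ is convex too, since $c_0$ contains the terms $c_{aa}$ and $c_{bb}$.

So $c_0+f+\epsilon s^2-l$ is strictly convex. But at points on both sides of $s_0$ it is at most its value at $s_0$, a contradiction. This proves the claim. Exchanging $g^+$ and $g^-$ leaves $c_0$ unchanged, so $c_0-\val$ is also convex.

Finally, let $\Phi^i_\lambda$ be the matrix of $\lambda'\phi_i$. It is linear in $\lambda$, with entries bounded by $L\|\lambda\|$. The function $c(\lambda)=\sum_i[c_0(\Phi^i_\lambda)+c_0(-\Phi^i_\lambda)]$ has all the required properties.

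\subsection*{Proof of Theorem \ref{thm1}}
By Lemma~\ref{lem1} and induction, $\|\mu_i(t)\|_1\le\nu_i(t)\le\tau(t)$. For any $\mu$ and any $\nu\ge\|\mu\|_1$,
\[
\nu c+\sum_l[\mu]_lv_l=(\nu-\|\mu\|_1)\,c+\sum_l|[\mu]_l|\,\big(c+\mathrm{sgn}([\mu]_l)\,v_l\big),
\]
which is sublinear by Lemma~\ref{lem3}. Hence \eqref{targets} is the support function of a closed convex set $Y_i(t)=tX+K_i(t)$. Here $K_i(t)$ is compact and convex, and lies in the ball of radius $(\kappa+L)\tau(t)$ about the origin. Also $Y_i(0)=\{0\}$.

If $h_X(\lambda)=\infty$, then \eqref{move} is trivial at $\lambda$. At every other $\lambda$, the recursions for $\mu_i$ and $\nu_i$, together with $c\ge0$ and \eqref{cond}, give
\[
H_i^{t+1}-\sum_ja^i_j(t)H_j^t\ \ge\ h_X+v_i-\bar v\ \ge\ v_i .
\]
So the $Y_i(t)$ are moving targets, and $t\,\dist(\hat x_i(t),X)\le r_i(t)+(\kappa+L)\tau(t)$. Lemma~\ref{lem2} and Minkowski's inequality give \eqref{main}. The tail bound in that lemma gives approachability when $\tau(t)=o(t)$.

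Conversely, suppose $\delta=\bar v(\lambda)-h_X(\lambda)>0$ for a unit vector $\lambda$. Let each adversary draw its actions independently from a mixed action that is optimal in direction $\lambda$. Then $\E\,\lambda'\bar x(t)\ge\bar v(\lambda)$ under any strategy of the planner, so $\E\,\dist(\bar x(t),X)\ge\delta$. These distances are bounded, so they cannot tend to zero in probability. By convexity $\max_i\dist(\hat x_i(t),X)\ge\dist(\bar x(t),X)$, so the network fails as well.

\subsection*{Proof of Theorem \ref{thm2}}
If the network approaches $X$, the planner can copy its protocol and approaches $X$ by Lemma~\ref{lem1}. So $X$ contains a B-set. Conversely, let $Y\subseteq X$ be a B-set.

\emph{Step 1: staying in $Y$.} Let $K$ be nonempty, compact and convex, with $\min_{x\in K}\lambda'x\le\bar v(\lambda)$ for all $\lambda$. We claim that
\begin{equation}\label{viab}
(ky+K)\cap(k+1)Y\ne\emptyset\qquad\text{for all $y\in Y$ and integers }k\ge0 .
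\end{equation}
Fix an integer $M\ge1$ and put $u_{kM}=y$. For $kM\le l<(k+1)M$, let $p_l\in Y$ be a nearest point to $u_l$ given by the B-set property. Choose $x_l\in K$ with $(u_l-p_l)'(x_l-p_l)\le0$, and put $u_{l+1}=(lu_l+x_l)/(l+1)$. Then
\[
(l+1)^2\dist(u_{l+1},Y)^2\le l^2\dist(u_l,Y)^2+\|x_l-p_l\|^2 .
\]
The points $u_l,p_l,x_l$ are bounded independently of $M$. So $u_{(k+1)M}$ is within $O(M^{-1/2})$ of $Y$. It also lies in the compact set $(ky+K)/(k+1)$. Letting $M\to\infty$ proves \eqref{viab}.

\emph{Step 2: local play.} Let $B$ and $C_i$ be the compact convex sets with support functions $c$ and $c+v_i$. Note that $0\in B$. Block $k\ge1$ consists of rounds $(k-1)D+1,\dots,kD$. During block $k$ all players use a common vector $b^k\in B$, with $b^1=b^2=0$.

Player $i$ keeps a residual $\rho_i$, with $\rho_i(0)=0$. In a round $t+1$ of block $k$ it computes
\[
z_i(t+1)=P_{C_i}[\rho_i(t)+b^k],\qquad\lambda=\rho_i(t)+b^k-z_i(t+1).
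\]
It plays optimally in direction $\lambda$ and sets $\rho_i(t+1)=\lambda+x_i(t+1)$. We have
\[
v_i(\lambda)=h_{C_i}(\lambda)-h_B(\lambda)\le\lambda'(z_i(t+1)-b^k)=\lambda'\rho_i(t)-\|\lambda\|^2 .
\]
Therefore
\begin{equation}\label{res}
\E_t\|\rho_i(t+1)\|^2\le2\lambda'\rho_i(t)-\|\lambda\|^2+L^2\le\|\rho_i(t)\|^2+L^2 .
\end{equation}

\emph{Step 3: the guide.} During block $k+1$, the players relay the averages of each $z_i$ over block $k$. In each connectivity interval of length $Q$, a vector that is not yet known to everyone reaches a new player. Since $D=(n-1)Q$, by the end of block $k+1$ everyone knows the mean $\bar z^k$ of these $n$ vectors.

We have $\lambda'\bar z^k\le c(\lambda)+\bar v(\lambda)$, so Step~1 applies to $K=\bar z^k-B$. Let $y_0$ be a point of $Y$ of least norm. By \eqref{viab}, the players can choose $b^{k+2}\in B$ and $y_k\in Y$ with
\[
ky_k=(k-1)y_{k-1}+\bar z^k-b^{k+2}.
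\]
They all take the lexicographically least admissible $b^{k+2}$, which exists by compactness. For $k\ge1$ the point $y_k$ is an average of vectors $\bar z^l-b^{l+2}$, so $\|y_k\|\le2\kappa+L$. The same bound then holds for $y_0$.

\emph{Step 4: the error.} Write $t=kD+r$ with $0\le r<D$. Let $\tilde z$ be the mean of the $z_i$ over all players and the last $r$ rounds, with $\tilde z=0$ if $r=0$. Let $\bar\rho$ be the mean residual. Summing the residual updates gives
\[
t\bar x(t)=\bar\rho(t)+D\sum_{l\le k}(\bar z^l-b^l)+r(\tilde z-b^{k+1}).
\]
The sum over $l$ equals $ky_k+b^{k+1}+b^{k+2}$. Hence
\[
t(\bar x(t)-y_k)=\bar\rho(t)+(D-r)b^{k+1}+Db^{k+2}+r(\tilde z-y_k).
\]
Using $\|b^l\|\le\kappa$, $\|\tilde z\|\le\kappa+L$ and Lemma~\ref{lem1}, we obtain
\[
t\,\dist(\hat x_i(t),X)\le\|\bar\rho(t)\|+(4\kappa+2L)D+L\tau .
\]
By \eqref{res}, $\E\|\bar\rho(t)\|^2\le L^2t$, which gives the error bound. The supermartingale argument of Lemma~\ref{lem2}, applied to $\sum_i\|\rho_i(t)\|^2$, gives approachability.

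\subsection*{Proof of Lemma \ref{lem4}}
Let $\omega$ list the adversaries' actions in the first $k\ge0$ blocks, and put
\[
z(\omega)=\frac1D\,\E_\omega\sum_{s\le kD}\sum_ix_i(s).
\]
Against deterministic sequences, the expected average payoff of player $i$ in block $k+1$ depends only on $\omega$ and on the $D$ actions of adversary $i$ in that block. Let $K_i(\omega)$ be the set of its values as those $D$ actions vary. Then
\begin{equation}\label{K}
v_i\le h_{K_i(\omega)}\le L\|\cdot\| .
\end{equation}
To see the first inequality, fix $\lambda$ and choose the $D$ actions in order. The earlier choices determine the law $p$ of the player's next action, and some reply $\zeta$ has $\lambda'\phi_i(p,\zeta)\ge v_i(\lambda)$.

For $0\le j\le n$ define
\[
F_{kn+j}(\lambda)=\sup_\omega\Big[\lambda'z(\omega)+\sum_{i\le j}h_{K_i(\omega)}(\lambda)\Big].
\]
The $n$ adversaries' choices in block $k+1$ can be made separately. So the values of $z$ on the one-block extensions of $\omega$ form the set $z(\omega)+\sum_iK_i(\omega)$, and the definitions for $(k,n)$ and $(k+1,0)$ agree. Each $F_r$ is sublinear, \eqref{K} gives \eqref{chain1}, and the case $j=0$ gives \eqref{chain2}.

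\subsection*{Proof of Theorem \ref{thm3}}
Take the chain of Lemma~\ref{lem4}. In the upper bounds below, functions are evaluated at a unit vector $\lambda$ with $h_X(\lambda)<\infty$. By \eqref{chain2} and the hypothesis, $F_{kn}\le kn\,h_X+nR(k)$. Since $h_X\ge-L$ and $R$ is nondecreasing, \eqref{chain1} gives
\begin{equation}\label{Fr}
F_r\le r\,h_X+nR(r/n)+2(n-1)L\qquad\text{for all }r\ge0 .
\end{equation}

\emph{Step 1: measures on the chain.} Player $i$ holds a finitely supported nonnegative measure $\pi_i^t$ on $\{0,1,2,\dots\}$. Initially it has mass $\tau$ at each of $0,\dots,n-1$. To obtain $\pi_i^{t+1}$, the player first forms $\tilde\pi=\sum_ja^i_j(t)\pi_j^t$. It then takes total mass one, proportionally, from the points $r\equiv i-1\pmod n$, and moves that mass one step to the right.

We check by induction that this is possible, and that the residue class $l$ has mass
\[
\tau+[\mu_i(t)]_l-[\mu_i(t)]_{l+1}
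\]
under $\pi_i^t$, with indices modulo $n$. This holds at $t=0$. If it holds at time $t$, then by \eqref{mu} the class $i-1$ has $\tilde\pi$-mass
\[
1+\tau+[\mu_i(t+1)]_{i-1}-[\mu_i(t+1)]_i .
\]
This is at least one, because $\|\mu_i(t+1)\|_1\le\tau$. The move takes one unit from class $i-1$ to class $i$, which matches the term $e_i-\one/n$ in \eqref{mu}. This completes the induction.

Each $\pi_i^t$ has total mass $n\tau$ and first moment $t+t_0$, where $t_0=\tau n(n-1)/2$.

\emph{Step 2: the targets.} Define the sublinear functions
\[
H_i^t=\sum_r\pi_i^t(r)F_r+t_0L\|\cdot\| .
\]
Since $F_r\ge-rL\|\cdot\|$, we have $H_i^0\ge0$, that is, $0\in Y_i(0)$. By \eqref{chain1}, moving unit mass from class $i-1$ to class $i$ adds at least $v_i$. So \eqref{move} holds.

\emph{Step 3: the error.} By \eqref{Fr} and Jensen's inequality,
\[
H_i^t\le(t+t_0)h_X+T\,R\Big(\frac{t+t_0}T\Big)+5t_0L .
\]
Since $\|\hat x_i(t)\|\le L$, it follows that
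\[
(t+t_0)\,\dist(\hat x_i(t),X)\le r_i(t)+T\,R\Big(\frac{t+t_0}T\Big)+6t_0L .
\]
Divide by $t+t_0$. The ratio $R(k)/k$ is nonincreasing and $6t_0\le3T$, so Lemma~\ref{lem2} gives the result.

\subsection*{Proof of Theorem \ref{thm4}}
Write $t=kD$. Every protocol on this network is $D$-synchronized. Also $\mathrm{err}(t)\ge\E\|\bar x(t)\|$ against any adversaries.

\emph{Part (i).} Let $\phi_1(\xi,(\zeta_1,\zeta_2))=(\zeta_1,\xi\zeta_2)'$ and $\phi_2(\xi,\cdot)=(\xi,0)'$, with all variables in $\{-1,1\}$. Then $v_1(\lambda)=|[\lambda]_1|=-v_2(\lambda)$, so \eqref{cond} holds.

If the $\zeta_2$ are independent uniform signs, the second coordinate of $2t\bar x(t)$ is a simple random walk. Its second moment is $t$ and its fourth moment is at most $3t^2$. By H\"older's inequality its mean absolute value is at least $\sqrt{t/3}$.

Next, change $\zeta_1$ from $-1$ to $1$ throughout the last block. Player~2 cannot react, so the first coordinate of $2t\,\E\bar x(t)$ changes by $2D$. In one of the two cases its absolute value is at least $D$.

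\emph{Games with a prescribed value.} Let $u(\vartheta)=(\cos\vartheta,\sin\vartheta)'$. We identify a positively homogeneous function on $\real^2$ with its restriction to the circle. Let $\psi$ be $C^1$, with $\psi(\vartheta+\pi)=-\psi(\vartheta)$. For angles $\xi,\zeta$ define
\[
\phi(\xi,\zeta)=\psi(\xi)u(\xi)+\frac{\psi(\zeta)-\psi(\xi)\cos(\zeta-\xi)}{\sin(\zeta-\xi)}\,u\Big(\xi+\frac\pi2\Big).
\]
The quotient is $\pi$-periodic in $\zeta$, and it extends continuously to $\zeta=\xi$ with value $\dot\psi(\xi)$. Considering $|\zeta-\xi|\le\pi/2$ gives $\|\phi\|\le2\|\psi\|_\infty+2\|\dot\psi\|_\infty$. By construction,
\[
u(\xi)'\phi(\xi,\zeta)=\psi(\xi),\qquad u(\zeta)'\phi(\xi,\zeta)=\psi(\zeta).
\]
So $\phi$ is symmetric, and in direction $u(\vartheta)$ either side can force the payoff $\psi(\vartheta)$ by playing $\vartheta$. With $\phi_1=\phi$ and $\phi_2=-\phi$, we get $v_1=\psi=-v_2$.

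Now restrict all four action spaces to the same finite set of angles. By symmetry and the minimax theorem, $v_1$ is still odd and $v_2=-v_1$. By uniform continuity, $v_1\to\psi$ uniformly as the set becomes dense.

\emph{A lower bound for these games.} Write $\hat f(\ell)=\frac1{2\pi}\int_0^{2\pi}f(\vartheta)e^{-\mathrm i\ell\vartheta}d\vartheta$. A continuous function $f$ on the circle is sublinear exactly when $f+\ddot f\ge0$ as a distribution. In that case
\begin{equation}\label{fourier}
(\ell^2-1)|\hat f(\ell)|\le\hat f(0)\qquad\text{for }\ell\ge2 .
\end{equation}
Consider any protocol, let $\epsilon=\mathrm{err}(t)$, and take the chain of Lemma~\ref{lem4}. The functions
\[
\sigma_r=F_r-F_{r-1}-(-1)^{r-1}v_1
\]
are nonnegative, and $\sum_{r\le2k}\sigma_r=F_{2k}\le2k\epsilon$ on the circle. Since $\hat v_1(0)=0$, it follows that $\hat F_r(0)\le2k\epsilon$ for all $r\le2k$. Moreover some $r\le2k$ has $\hat\sigma_r(0)\le\epsilon$, and hence $|\hat\sigma_r(\ell)|\le\epsilon$. For this $r$, \eqref{fourier} gives
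\[
|\hat v_1(\ell)|\le|\hat F_r(\ell)|+|\hat F_{r-1}(\ell)|+|\hat\sigma_r(\ell)|\le\Big(\frac{4k}{\ell^2-1}+1\Big)\epsilon .
\]
Let $\ell$ be the least power of $3$ with $\ell^2\ge4k+1$. Then $2\sqrt k\le\ell\le7\sqrt k$, and
\begin{equation}\label{lower}
\mathcal E(D,t)\ge\tfrac12|\hat v_1(\ell)| .
\end{equation}

\emph{Part (ii).} Take $\psi(\vartheta)=\cos(\ell\vartheta)/(4\ell)$. Then $\|\phi\|\le1$ and $\hat\psi(\ell)=1/(8\ell)$. Choose a finite set of angles dense enough that $|\hat v_1(\ell)|\ge1/(9\ell)$. By \eqref{lower}, $\mathcal E(D,t)\ge1/(126\sqrt k)$.

\emph{Part (iii).} Take $\psi(\vartheta)=\sum_{j\ge1}3^{-2\beta j}\cos(3^j\vartheta)$, which is $C^1$ because $\beta>1/2$, and allow all angles. By \eqref{lower}, $\mathcal E(D,t)\ge\ell^{-2\beta}/4\ge k^{-\beta}/196$.

For the upper bound, let $\psi_\ell$ be the sum of the terms with $3^j\le\ell$. Then $\|\psi-\psi_\ell\|_\infty\le\ell^{-2\beta}$. Both $\|\psi_\ell\|_\infty$ and $\|\psi_\ell+\ddot\psi_\ell\|_\infty$ are at most
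\[
\kappa_\ell=\sum_{j\ge1:\,3^j\le\ell}3^{(2-2\beta)j}=O(\ell^{2-2\beta}),
\]
where the constant depends only on $\beta$. On the circle define
\[
H_i^s=s\,\ell^{-2\beta}+D\kappa_\ell+\big([\mu_i(s)]_1-[\mu_i(s)]_2\big)\psi_\ell .
\]
These functions are sublinear because $\|\mu_i(s)\|_1\le D$, and $H_i^0\ge0$. They satisfy \eqref{move}, since
\[
H_i^{s+1}-\sum_ja^i_j(s)H_j^s=\ell^{-2\beta}+(-1)^{i-1}\psi_\ell\ge v_i .
\]
Lemma~\ref{lem2} now gives
\[
\mathrm{err}(t)\le\frac L{\sqrt t}+\ell^{-2\beta}+\frac{2\kappa_\ell}k\le\frac L{\sqrt t}+C_\beta k^{-\beta},
\]
as claimed.

\end{document}
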